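# Linsker-type Hebbian Learning: Which Receptive Fields Have No Critical Value?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Linsker's network, most receptive fields lose their stable parameter regime when the range of the input correlations passes a critical value. We ask which ones do not.

For the continuum model we assume an isotropic covariance and an arbor density on a connected domain, with Gaussian tail bounds on the spectrum and on the arbor. A structured planar pattern that is a fixed point at infinitely many ranges, bounded away from zero, must then be a disc or a pinwheel of equal sectors. The arbor must have the same symmetry. In higher dimensions the only possibilities are balls and harmonic cones.

On fine grids with a Gaussian arbor, a family of eccentric discs also survives at large ranges. It exists exactly when the average synaptic strength satisfies $0<|c|<c_*=0.6266\ldots$. For $c_*\le |c|<1$, every fixed point approaches the concentric center-surround cell as the mesh tends to zero and the range to infinity. The eccentric attractors are stable at small ranges, lose their regime, and later recover it. A critical value is therefore not a threshold in general.

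**Key Words:** Hebbian learning, Linsker's model, Afferent receptive field, Critical value, Coexistence of attractors, Stationary level sets.

## 1 Introduction

Feng, Pan and Roychowdhury [6] gave an exact criterion for an afferent receptive field (aRF) to be a saturated attractor of Linsker's network [11]. They evaluated it for four families of patterns on a grid of 253 sites, while increasing the range $r_{\mathcal B}$ of the synaptic density function (SDF) of the preceding layer. Most patterns lost their parameter regime at a *critical value* of $r_{\mathcal B}$. For several center-surround cells, one oriented cell and one bi-lobed cell, no such value was found.

These exceptions matter for the method of [6], which selects an aRF by raising $r_{\mathcal B}$ until its competitors have disappeared. This paper asks what the exceptions are among all patterns, and when the method leaves a single aRF.

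### 1.1 Formulation Of The Model

A cell receives inputs from distinct sites $x_1,\dots,x_N\in\mathbb R^2$, with SDF $r_i>0$ and $\sum r_i=1$. Its weights evolve by

$$\omega_{\tau+1}(i)=f\Big(\omega_\tau(i)+k_1+\sum_j(Q_{ij}+k_2)r_j\omega_\tau(j)\Big),\tag{1}$$

where $f$ clips its argument to $[-1,1]$. We take

$$Q_{ij}=q\,K\Big(\frac{x_i-x_j}{\sigma}\Big),\qquad K(x)=\int e^{i\xi\cdot x}\nu(\xi)\,d\xi,\qquad q>0,\tag{2}$$

and call $\sigma$ the *range*. A function $g$ has *Gaussian tails* if $\int e^{\alpha|y|^2}|g(y)|\,dy<\infty$ for some $\alpha>0$. **Throughout, $\nu$ is a radial probability density with Gaussian tails.**

For the connections from layer $\mathcal B$ to $\mathcal C$, the usual replacement of the sum over layer $\mathcal A$ by an integral gives $K(x)=e^{-|x|^2/2}$ and $\sigma=r_{\mathcal B}$. Each further layer of identical circularly symmetric aRFs multiplies $\nu$ by a bounded nonnegative radial function. So (2) also covers such deeper layers, with $\sigma$ a common scale of the earlier ones.

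For a pattern $\omega\in[-1,1]^N$, put

$$c(\omega)=\sum_j r_j\omega_j,\qquad u_\sigma(x)=\sum_jK\Big(\frac{x-x_j}{\sigma}\Big)r_j\omega_j .$$

The pattern is *saturated* if its values are $\pm1$, and *structured* if it is not constant. Let $J^\pm=\{i:\omega_i=\pm1\}$. By Theorem 3 of [6], a saturated structured pattern is an attractor in the band $d_1<k_1+c(\omega)k_2<d_2$, where

$$d_1=-q\min_{J^+}u_\sigma(x_i),\qquad d_2=-q\max_{J^-}u_\sigma(x_i).\tag{3}$$

**Definition 1** A saturated structured pattern is *stable at $\sigma$* if $d_2>d_1$. An arbitrary pattern is *stationary at $\sigma$* if, for some real $\theta$,

$$\omega\,(u_\sigma-\theta)=|u_\sigma-\theta|\quad\text{at every site.}\tag{4}$$

Condition (4) says that $\omega$ is a fixed point of (1) when $k_1+k_2c(\omega)=-q\theta$. Stable patterns are stationary.

In the *continuum model*, $r$ is a probability density with Gaussian tails. It is positive a.e. on a connected open set $U\subset\mathbb R^d$, $d\ge2$, and zero elsewhere. Patterns are measurable maps $U\to[-1,1]$, sums become integrals, and (4) is required a.e. We write

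$$D_{a,R}(x)=\operatorname{sgn}(R-|x-a|).$$

A *pinwheel of order $m\ge1$* is a planar pattern $\operatorname{sgn}\cos m(\varphi-\varphi_0)$, with $\varphi$ the polar angle about some point. Order 1 is the bi-lobed cell.

### 1.2 Earlier Analyses And Stationary Level Sets

Linsker [11] studied the passage from center-surround to bi-lobed cells by simulation. MacKay and Miller [12] estimated its location heuristically from the eigenvectors of the linear part of (1). Davey, Grayden and Burkitt [4] derived the eigenfunctions for $k_2=0$ and treated the general case perturbatively. These analyses do not determine the saturated fixed points, and the criterion of [6] tests one pattern at a time.

For Gaussian $K$, the field $u_\sigma$ is a multiple of the heat flow of $r\omega$. Our question is thus related to level sets that do not move in time. Agranovsky and Quinto [2] proved that, for compactly supported planar data, a stationary *zero* set lies in a system of concurrent equiangular lines together with a finite set. They conjectured that harmonic cones play this role in higher dimensions; see [1] for results on ruled surfaces in $\mathbb R^3$. Related rigidity theorems concern indicator data [13], sequences of times [9], and sign-changing boundary data [3].

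Theorem 1 below holds in every dimension $d\ge2$, at any level, and without compact support or regularity. It uses the sign condition (4), so it does not settle the conjecture of [2].

The polynomials $P_j$ of Section 2, their common divisor, and the harmonicity of the first nonzero one come from [10, 2]. Expansion of a kernel at large range is the "flat limit" of approximation theory [5]. The energy in Section 4 is a limit of Linsker's.

### 1.3 Summary Of The Results

1. Section 2 classifies the continuum patterns that are stationary at infinitely many ranges bounded away from zero (Theorem 1). It gives the converse for Gaussian $K$ and $r$ in the plane (Theorem 2).
2. Section 3 gives an elementary test for stability at large ranges on any finite set of sites (Theorem 3), and applies it to examples in [6].
3. Section 4 treats fine grids with a Gaussian SDF.
   - (a) We determine the large-range attractors and the exact threshold $c_*$ (Theorem 4).
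   - (b) We show that a lost parameter regime can return (Theorem 5).
   - (c) We show that only center-surround and bi-lobed cells can be structured limits of patterns with no critical value (Theorem 6).

## 2 General Theorems About Range-Independent Patterns

For a real function $g\neq0$ with Gaussian tails, define

$$V(\varepsilon,x)=\int K(\varepsilon(x-y))g(y)\,dy,\qquad P_j(x)=\int|x-y|^{2j}g(y)\,dy .$$

**Lemma 1**

*(a) $V$ extends holomorphically to $S\times\mathbb C^d$, where $S$ is a strip about the real axis. Its Taylor series at $\varepsilon=0$ is $\sum_j(-1)^j\kappa_j\varepsilon^{2j}P_j(x)$, where the constants $\kappa_j>0$ depend only on $K$.*

*(b) For real $\varepsilon\ne0$, the function $V(\varepsilon,\cdot)$ tends to zero at infinity in $\mathbb R^d$ and is not identically zero.*

*(c) $\Delta P_j=2j(2j+d-2)P_{j-1}$ for $j\ge1$. Some $P_j$ is nonzero, and the first such polynomial is harmonic.*

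**Proof:** Write $V=\iint e^{i\varepsilon\xi\cdot(x-y)}\nu(\xi)g(y)\,d\xi\,dy$. The exponential has modulus at most
$$\exp\big(|\varepsilon||x||\xi|+|\operatorname{Im}\varepsilon|(|\xi|^2+|y|^2)/2\big),$$
which gives holomorphy. The integral $\int(\xi\cdot z)^n\nu\,d\xi$ vanishes for odd $n$ and is a positive multiple of $|z|^n$ for even $n$. This proves (a).

Up to scaling, $V(\varepsilon,\cdot)$ is the Fourier transform of the integrable function $\nu(\xi)\hat g(\varepsilon\xi)$. This function is nonzero, because the analytic function $\hat g$ vanishes only on a null set. Hence (b) holds. Part (c) follows from (a), (b) and differentiation under the integral. □

**Theorem 1** *In the continuum model, let a structured pattern $\omega$ be stationary at infinitely many ranges $\sigma\ge\sigma_0>0$. Then there is a point $a$ for which one of the following holds a.e.*

*(i) $\omega=\pm D_{a,R}$ on $U$, and $r$ is invariant under rotations about $a$.*

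*(ii) $\omega(x)=\operatorname{sgn}H(x-a)$ on $U$, for a nonconstant homogeneous harmonic polynomial $H$.*

*If $d=2$, the pattern in (ii) is a pinwheel, and $r$ is invariant under reflection in each of its boundary lines.*

We first show that $\omega$ is the sign of a polynomial. From now on $g=r\omega$, so that $u_\sigma=V(1/\sigma,\cdot)$.

**Lemma 2** *Under the hypotheses of Theorem 1, there are constants $t_j$ and a nonconstant real polynomial $\Psi$ such that $\Psi$ divides every $P_j-t_j$ and $\omega=\operatorname{sgn}\Psi$ a.e. on $U$.*

**Proof:** Let $E$ be the set of reciprocals of the given ranges. It has a limit point in $S$. For $\varepsilon\in E$, the function $V(\varepsilon,\cdot)$ is analytic and nonconstant, so its level sets are null. Thus $\omega=\operatorname{sgn}(V(\varepsilon,\cdot)-\theta_\varepsilon)$ a.e.

For a $\pm1$-valued function $\chi$ on $U$, let $\partial\chi$ be the set of points of $U$ having no neighborhood on which $\chi$ is a.e. constant. A continuous function whose sign is a.e. $\chi$ vanishes on $\partial\chi$. As $U$ is connected, there is a point $x_0\in\partial\omega$, and therefore $\theta_\varepsilon=V(\varepsilon,x_0)$. Put
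$$F(\varepsilon,x)=V(\varepsilon,x)-V(\varepsilon,x_0),\qquad t_j=P_j(x_0).$$
The polynomials $P_j-t_j$ are not all zero. Let $\Psi$ be their greatest common divisor over $\mathbb R$.

We claim that $G=F/\Psi$ is holomorphic on $S\times\mathbb C^d$. Choose linear coordinates $x=(z,x')$ in which $\Psi$ is a constant times a monic polynomial in $z$. Suppose $z$ is a root of order $n$ of $\Psi(\cdot,x')$. For $i<n$, the function $\partial_z^iF(\cdot,x)$ has zero Taylor series, so it vanishes on $S$. Hence $G$ is entire in $z$. Cauchy's formula on a large circle in $z$ then gives joint holomorphy.

Let $\chi=\omega\operatorname{sgn}\Psi$. For every $\varepsilon\in E$ we have $\chi=\operatorname{sgn}G(\varepsilon,\cdot)$ a.e. If $x\in\partial\chi$, then $G(\cdot,x)$ vanishes on $E$, and hence on $S$. So $\partial\chi$ lies in the common zero set of the polynomials $(P_j-t_j)/\Psi$.

These polynomials have no common factor, so that set is algebraic of dimension at most $d-2$. It is null and does not disconnect $U$. Thus $\chi$ is a.e. constant, and we choose the sign of $\Psi$ to make $\chi=1$. Since $\omega$ is structured, $\Psi$ is nonconstant. □

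**Proof of Theorem 1:** Let $Z$ be the real zero set of $\Psi$.

*Step 1: the degree of $\Psi$.* The sign condition gives
$$\int\Psi g=\int|\Psi|\,r>0 .$$
Hence the least order $m$ of a nonzero moment of $g$ satisfies $m\le\deg\Psi$. Put
$$T(\xi)=\frac{(-1)^m}{m!}\int(\xi\cdot y)^mg(y)\,dy\not\equiv0 .$$
By Taylor's formula, $\deg P_j\le 2j-m$, and the part of $P_j$ of degree $2j-m$ is $T(\partial)|x|^{2j}$.

If $m=0$, the leading form of $P_1-t_1$ is a nonzero multiple of $|x|^2$, which is irreducible over $\mathbb R$. So $\Psi$ is a constant multiple of $P_1-t_1$. Since $\Psi$ changes sign, $Z$ is a sphere.

Let $m\ge1$. Since $|\hat g(\xi)|^2=T(\xi)^2+O(|\xi|^{2m+1})$,
$$\int P_m\,g=\big((-\Delta)^m|\hat g|^2\big)(0)=(-\Delta)^m(T^2)\ne0 .$$
Here we used that $\Delta^m$ of a form of degree $2m$ is a positive multiple of its mean over the unit sphere. As $\int g=0$, the polynomial $P_m$ is nonconstant. Therefore
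$$m\le\deg\Psi\le\deg P_m\le m,$$
and $\Psi$ is a constant multiple of $P_m-t_m$. The polynomial $P_{m-1}-t_{m-1}$ has degree less than $m$ and is divisible by $\Psi$, so it is zero. By Lemma 1(c), $\Delta\Psi$ is constant.

*Step 2: $m\ge1$ and $Z$ is bounded.* Then $\Psi$ has one sign outside a ball. Its leading form does not change sign and so is not harmonic. Since $\Delta\Psi$ is constant, this forces $m=2$ and $P_1\neq0$.

Let $M=\int yy^{\mathsf T}g\,dy$, so that $\operatorname{tr}M=P_1\neq0$. Put $B=(\operatorname{tr}M)|x|^2+2x^{\mathsf T}Mx$. The quadratic part of $P_2$ is $2B$, and the quartic part of $P_3$ is
$$3|x|^2\big(2B-(\operatorname{tr}M)|x|^2\big).$$
As $\Psi$ divides $P_3-t_3$, the form $B$ divides $|x|^4$. So $B$ is a multiple of $|x|^2$, and $Z$ is again a sphere.

*Step 3: $m\ge1$ and $Z$ is unbounded.* The function $F(\varepsilon,\cdot)$ vanishes on $Z$. Letting $x\to\infty$ in $Z$ gives $V(\varepsilon,x_0)=0$ for real $\varepsilon\neq0$. Hence all $t_j$ vanish, and $P_{m-1}=0$.

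We use Hobson's formula [7]: for a harmonic form $H$ of degree $n$,
$$H(\partial)|x|^{2j}=2^nj(j-1)\cdots(j-n+1)\,|x|^{2j-2n}H(x).$$
Write $T=\sum_l|\xi|^{2l}H_l$, with $H_l$ harmonic of degree $m-2l$. Then
$$0=T(\partial)|x|^{2m-2}=\sum_{l\ge1}\beta_l|x|^{2l-2}H_l(x),\qquad\beta_l>0 .$$
This decomposition is unique, so $T=H_0$ is harmonic.

The leading forms of $P_m$ and $P_{m+1}$ are therefore $2^mm!\,T$ and $2^m(m+1)!\,|x|^2T$. Since $P_m$ divides $P_{m+1}$, there are $a$ and $\beta$ with
$$P_{m+1}=(m+1)(|x-a|^2+\beta)P_m .$$
Apply $\Delta$, using $\Delta P_m=0$ and Lemma 1(c). The result is $(x-a)\cdot\nabla P_m=mP_m$. So $P_m$ is homogeneous about $a$, and (ii) holds.

*Step 4: symmetry of the SDF.* Suppose $Z$ is a sphere, and let $O$ be a rotation about its center. The polynomials associated with $g-g\circ O$ are $P_j-P_j\circ O$, and they vanish on $Z$. No nonzero harmonic polynomial vanishes on a sphere. Lemma 1(c) gives $g=g\circ O$, and (i) follows because $r=|g|$.

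In Step 3 with $d=2$, let $O$ be the reflection in a line of $Z$. The polynomials associated with $g+g\circ O$ are even across this line and vanish on it. By Schwarz reflection, a harmonic polynomial with both properties is zero. Hence $g\circ O=-g$, and $r\circ O=r$. □

Let $\mu$ denote the standard Gaussian measure on $\mathbb R^2$.

**Theorem 2** *Let $d=2$ and $K(x)=e^{-|x|^2/2}$, and let $r$ be the density of $\mu$. For a structured pattern $\omega$ the following are equivalent.*

1. *It is stationary at an unbounded set of ranges.*
2. *It is stationary at every range.*
3. *It is a pinwheel about the origin, or $\pm D_{0,R}$ with $R^2\ge2\ln2$.*

The last inequality says that the core holds at least half of the synapses.

**Proof:** By Theorem 1, we need only examine pinwheels about the origin and the patterns $D_{0,R}$.

Let $C$ be a positive sector of a pinwheel. Then
$$u_\sigma(x)=\int_C\sum_O\det(O)\,K\Big(\frac{x-Oy}{\sigma}\Big)\,d\mu(y),$$
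where $O$ runs over the reflection group of the pinwheel. By the method of images, the sum is a positive multiple of the Dirichlet heat kernel of $C$. So $u_\sigma\ge0$ on $C$. Since $u_\sigma$ is odd under each reflection, (4) holds with $\theta=0$.

For $D_{0,R}$, put $\lambda=1/(1+\sigma^2)$ and let $X$ have law $\mu$. Completing the square gives
$$u_\sigma(x)=(1-\lambda)e^{-\lambda|x|^2/2}\,w(|x|),\qquad w(|x|)=2\Pr\big(|\lambda x+\sqrt{1-\lambda}\,X|<R\big)-1 .$$
The function $w$ is decreasing, and $u_\sigma\to0$ at infinity. Hence (4) holds if and only if $w(R)\ge0$. As $\sigma\to\infty$, we have $w(R)\to1-2e^{-R^2/2}$, so $R^2\ge2\ln2$ is necessary.

For sufficiency, fix $|x|=R$ and condition on the line through the origin that contains $X$. On this line the event above is an interval $(-\rho_1,\rho_2)$ with $\rho_1\rho_2=(1+\lambda)R^2\ge2\ln2$. Put $s=\rho_1^2/(2\ln2)$. The complement of the interval has conditional probability
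$$\tfrac12\big(e^{-\rho_1^2/2}+e^{-\rho_2^2/2}\big)\le\tfrac12\big(2^{-s}+2^{-1/s}\big).$$

It remains to see that $2^{-s}+2^{-1/s}\le1$. By symmetry take $s=e^v$ with $v\ge0$. The derivative in $v$ has the sign of $(\ln2)\sinh v-v$, which is first negative and then positive. The function equals 1 at $v=0$ and tends to 1 at infinity, so it never exceeds 1. □

**Remark 1** No cone can be removed from Theorem 1(ii), in any dimension. For Gaussian $K$, $r\propto|H|e^{-|x|^2/2}$ and $\omega=\operatorname{sgn}H$, the mean value property makes $u_\sigma$ a positive function times $H$. □

## 3 The Criterion For Stability At Large Ranges

We return to finitely many sites. Define
$$W(x)=\sum_j|x-x_j|^2r_j\omega_j .$$
If $c=c(\omega)\ne0$, then
$$W(x)=c\,|x-a|^2+\text{const},\qquad a=\frac1c\sum_jr_j\omega_jx_j .\tag{5}$$
We call $a$ the *signed centroid*. Replacing $\omega$ by $-\omega$ does not affect stability, so we may take $c>0$.

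**Theorem 3** *Every saturated structured pattern is stable at all sufficiently small ranges. Suppose $c(\omega)>0$, and put*
$$\Gamma=\min_{J^-}|x_i-a|^2-\max_{J^+}|x_i-a|^2 .$$
*If $\Gamma>0$, then $\omega$ is stable at all sufficiently large ranges. If $\Gamma<0$, then $d_2<d_1$ at all sufficiently large ranges.*

**Proof:** As $\sigma\to0$, we have $u_\sigma(x_i)\to r_i\omega_i$. This gives the first claim, as in Theorem 4 of [6]. The Taylor bound for the cosine gives
$$\big|K(z)-1+\kappa_1|z|^2\big|\le\kappa_2|z|^4 .\tag{6}$$
By (3), (5) and (6), $(d_2-d_1)/q=\kappa_1c\,\Gamma\sigma^{-2}+O(\sigma^{-4})$. □

**Remark 2** For $r_{\mathcal C}=10$, Tables 2 and 4 of [6] list no critical value for $ON(5,9)$, with $c=-0.179$, or for the central strip $OR(3.24,9)$, with $c=0.021$. Both are centrally symmetric, so $a=0$. In both, some site of the majority sign is farther from the origin than some site of the minority sign. Thus $\Gamma<0$, and under (2) both patterns do have a critical value. Note that (2) excludes cutting off the earlier SDF at a radius independent of $r_{\mathcal B}$. □

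## 4 The aRFs On Fine Gaussian Grids

### 4.1 Description Of The Grids And Of Balanced Discs

For rational $h>0$, let $G_h=h\mathbb Z^2\cap\{|x|\le L_h\}$, where $L_h\to\infty$ as $h\to0$. Let $r_i\propto e^{-|x_i|^2/2}$.

*Every saturated pattern on $G_h$ has $c\neq0$.* Indeed, $c$ is a positive multiple of an integer polynomial in $e^{-h^2/2}$ with constant term $\pm1$. The number $e^{-h^2/2}$ is transcendental.

Extend a grid pattern to be constant on the square of side $h$ about each site, and zero elsewhere. We use the following facts about a sequence of patterns $\omega_n$ with $h_n\to0$.

- A subsequence converges weak-$*$ in $L^\infty$ to some $\omega$.
- Along this subsequence, $\sum_j\phi(x_j)r_j\omega_n(j)\to\int\phi\,\omega\,d\mu$ for continuous $\phi$ of polynomial growth.
- Suppose continuous functions $\phi_n$ tend to $\phi$ locally uniformly, and $\omega_n\phi_n=|\phi_n|$ at the sites. Then $\omega\phi=|\phi|$ a.e.
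- If $|\omega|=1$ a.e., the convergence holds in $L^1(\mu)$, because $|\omega_n-\omega|=1-\omega_n\omega$.

Below, convergence of patterns means convergence in $L^1(\mu)$ unless stated otherwise. For continuum patterns, $c$ and $W$ are computed with $\mu$.

**Definition 2** A disc $D_{a,R}$ with $c>0$ is *balanced* if $a$ is its signed centroid. Its *level* $\Theta$ is the value of $W$ on its boundary. It is *concentric* if $a=0$, and *eccentric* otherwise.

Let $s_*=1.6783\ldots$ be the positive root of $e^s=2(1+s)$, and put
$$c_*=\frac{s_*}{1+s_*}=0.6266\ldots,\qquad\Theta_*=2s_*c_* .$$
We also need the quadratic form
$$\mathcal I(\omega)=\iint|x-y|^2\omega(x)\omega(y)\,d\mu\,d\mu=2c\int|x|^2\omega\,d\mu-2\Big|\int x\,\omega\,d\mu\Big|^2 .\tag{7}$$

**Lemma 3**

*(a) Every concentric disc with $c>0$ is balanced. Its level increases strictly with $c$ and equals $\Theta_*$ at $c=c_*$.*

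*(b) Each $a\ne0$ is the center of exactly one balanced disc. As $|a|$ increases from $0$ to $\infty$, its average strength decreases strictly and continuously from $c_*$ to $0$. Its level decreases strictly and stays in $(0,\Theta_*)$.*

*(c) A concentric disc with $0<c<c_*$ does not minimize $\mathcal I$ among patterns with the same $c$.*

The proof is given in Appendix A.

### 4.2 The Threshold For Center-Surround Cells

**Theorem 4**

*(a) Let $h_n\to0$ and $\sigma_n\to\infty$, at any relative rate. Let $\omega_n$ be patterns on $G_{h_n}$, not necessarily saturated, that are stationary at $\sigma_n$ and satisfy $c(\omega_n)\to c\in(0,1)$. Then every subsequence has a further subsequence converging to a balanced disc of average strength $c$. If $c\ge c_*$, the whole sequence converges to the concentric disc.*

*(b) Let $D$ be any balanced disc. For small $h$ there are saturated patterns $\omega_h$ on $G_h$, each stable at all sufficiently large ranges, whose distance from the set of rotations of $D$ tends to zero with $h$.*

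**Proof:** (a) Pass to a weak-$*$ limit $\omega$. By (6), the functions
$$W_n=\sigma_n^2\big(c(\omega_n)-u_{\sigma_n}\big)/\kappa_1$$
converge locally uniformly to the function $W$ of $\omega$. Condition (4) reads $\omega_n(\Theta_n-W_n)=|\Theta_n-W_n|$ for some numbers $\Theta_n$. These numbers are bounded, since otherwise $\omega\equiv\pm1$. For a limit point $\Theta$ we obtain
$$\omega\,(\Theta-W)=|\Theta-W|\quad\text{a.e.}\tag{8}$$
By (5), a solution of (8) with $c>0$ is a balanced disc of level $\Theta$. The last assertion follows from Lemma 3(b).

(b) If $D=D_{0,R}$, take $J^+=\{i:|x_i|<R\}$. For small $h$ we have $c>0$, $a=0$ and $\Gamma>0$, so Theorem 3 applies.

Let $D$ be eccentric, with level $\Theta\in(0,\Theta_*)$. Consider
$$\mathcal E(\omega)=\mathcal I(\omega)-2\Theta\,c(\omega),\qquad|\omega|\le1 .$$
We claim that every minimizer $\omega$ is a rotation of $D$. Its first variation gives (8), and there are three cases.

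- *$c>0$.* Then $\omega$ is a balanced disc of level $\Theta$. By Lemma 3(a) and (c), it is not concentric. By Lemma 3(b), it is a rotation of $D$.
- *$c<0$.* Then $-\omega$ is a balanced disc of negative level. It is therefore concentric, with average strength below $c_*$. Since $\mathcal I(-\omega)=\mathcal I(\omega)$, this contradicts Lemma 3(c).
- *$c=0$.* Then $W$ is affine. If $W$ is nonconstant, $\omega$ is a bi-lobed cell divided by a line through the origin. This gives $\Theta=W(0)=0$, which is false. If $W$ is constant, (7) gives $\mathcal E(\omega)=0$, whereas such a bi-lobed cell has $\mathcal E<0$.

This proves the claim.

On $G_h$, the numbers $W(x_i)$ form a finite set as $i$ and the saturated pattern vary. Choose $\Theta_h\to\Theta$ outside this set, and put
$$\mathcal E_h(\omega)=\sum_{i,j}|x_i-x_j|^2r_ir_j\omega_i\omega_j-2\Theta_h\sum_ir_i\omega_i .$$
This function is affine in each coordinate, so it has a saturated minimizer $\omega_h$ on the cube. Reversing the $i$-th weight changes it by $4r_i\omega_i(\Theta_h-W(x_i))$. At $\omega_h$ this quantity is nonnegative and nonzero. Hence
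$$W(x_i)<\Theta_h\ \text{ on }J^+,\qquad W(x_i)>\Theta_h\ \text{ on }J^- .\tag{9}$$

By (7), the energies depend only on moments of order at most two, so they converge along weak-$*$ convergent sequences. Every continuum pattern is the weak-$*$ limit of its averages over the grid squares. Therefore every weak-$*$ limit point of $\omega_h$ minimizes $\mathcal E$, and is a rotation of $D$.

In particular, $\omega_h$ is structured and $c(\omega_h)>0$ for small $h$. Now (5) and (9) give $\Gamma>0$, and Theorem 3 completes the proof. □

For the connections from $\mathcal B$ to $\mathcal C$, the normalization of [6] gives $q=h^2/(2\pi\sigma^2)$. The condition $q\to0$ below is then automatic.

**Corollary 1** *Fix $k_2<0$ and $k_1$ with $\gamma=-k_1/k_2\in(0,1)$.*

*(a) Let $\gamma\ge c_*$. As $h\to0$, $\sigma\to\infty$ and $q\to0$, all fixed points of (1) on $G_h$ converge, uniformly, to the concentric disc of average strength $\gamma$.*

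*(b) Let $\gamma<c_*$. For small $h$, sufficiently large $\sigma$ and small $q$, a pattern close to an eccentric balanced disc is an attractor, after a change in $k_1$ that tends to zero with $h$ and $q$.*

**Proof:** (a) We have $|u_\sigma|\le1$. If a fixed point had $k_1+k_2c>q$, it would be all-excitatory, contradicting $k_1+k_2<0$. Likewise $k_1+k_2c<-q$ contradicts $k_1-k_2>0$. Hence $|c-\gamma|\le q/|k_2|$, and Theorem 4(a) applies to every sequence of fixed points.

(b) Apply Theorem 4(b) to an eccentric disc of average strength $\gamma$. By (3), the band of $\omega_h$ contains a value $k_1=-k_2c(\omega_h)+O(q)$. □

Reversing all signs gives the corresponding statements for OFF-center cells.

### 4.3 Loss And Recovery Of A Parameter Regime

**Theorem 5** *Let $\omega$ be a structured $\pm1$-valued pattern on $\mathbb R^2$ that is neither $\pm D_{0,R}$ nor a pinwheel about the origin. Let $\omega_h$ be saturated patterns on $G_h$ whose distance from the set of rotations of $\omega$ tends to zero. There is a set $\Lambda$, finite above each positive bound, such that for each $\sigma\notin\Lambda$ and all sufficiently small $h$, the pattern $\omega_h$ is not stationary at $\sigma$.*

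*Consequently, on every sufficiently fine grid $G_h$, the eccentric patterns of Theorem 4(b) are stable at all small ranges and at all large ranges, but have $d_2<d_1$ on an interval in between.*

**Proof:** Let $\Lambda$ be the set of ranges at which $\omega$ is stationary. It is the same for all rotations of $\omega$. By Theorem 1, it is finite above each positive bound.

Suppose $\omega_h$ is stationary at $\sigma$ along a sequence $h\to0$. The patterns are eventually structured, so their thresholds satisfy $|\theta_h|\le1$. Along a subsequence the thresholds converge, the patterns converge to a rotation of $\omega$, and the fields $u_\sigma$ converge locally uniformly. Thus (4) passes to the limit, and $\sigma\in\Lambda$.

A saturated structured pattern fails to be stationary exactly when $d_2<d_1$, which is an open condition on $\sigma$. The last assertion now follows from Theorems 3 and 4(b). □

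In particular, the first critical value of a digitized strip, or of any other fixed shape covered by Theorem 5, tends to zero with the mesh. The next theorem does not fix the shape in advance.

**Theorem 6** *Let $h_n\to0$, and let $\omega_n$ be patterns on $G_{h_n}$ that are stable at every range $\sigma\ge\sigma_0$, with $\sigma_0>0$ independent of $n$. Then every subsequence has a further subsequence converging to one of the following:*

1. *a constant $\pm1$;*
2. *a center-surround cell $\pm D_{0,R}$ with $R^2\ge2\ln2$;*
3. *a bi-lobed cell divided by a line through the origin.*

**Proof:** Since $c(\omega_n)\ne0$, we may pass to a subsequence and change signs so that $c(\omega_n)>0$. By Theorem 3, $\Gamma\ge0$. Hence $\omega_n\phi_n=|\phi_n|$ at the sites, where $\phi_n$ is a positive multiple of some $R_n^2-|x-a_n|^2$.

Normalize the coefficient vector of $\phi_n$ to have length one, and pass to a limit $\phi\neq0$. Then $\omega_n\to\omega=\operatorname{sgn}\phi$. This limit is a constant, a half-plane pattern, or a disc $D_{a,R}$, and it has $c\ge0$.

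As in Theorem 5, $\omega$ is stationary at every $\sigma\ge\sigma_0$. By the symmetry assertions of Theorem 1, a dividing line must pass through the origin, and a disc must be concentric. For a concentric disc, $c\ge0$ means $R^2\ge2\ln2$. □

## 5 Concluding Remarks

### 5.1 Selecting An aRF By The Range

On fine Gaussian grids, raising the range singles out the center-surround cell exactly when $c_*\le|c|<1$. For $0<|c|<c_*$, an eccentric competitor is present at all sufficiently large ranges. A numerical search that stops at the first sign change of $d_2-d_1$ will discard this competitor wrongly.

The grid and the continuum differ in both directions. Eccentric discs survive at large ranges only on the grid. Pinwheels of order at least two are stationary at all ranges in the Gaussian continuum model, yet Theorem 6 excludes them as grid limits.

### 5.2 What Is Not Proved

Theorem 6 is a necessary condition. We have not shown that particular digitized discs or half-planes keep their regime at every intermediate range. Theorem 3 leaves the tie $\Gamma=0$ undecided. The limits in Section 4 come without rates. Finally, the value of $c_*$ belongs to the Gaussian SDF, and does not apply to the nearly flat truncated SDFs in some examples of [6].

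## References

[1] Agranovsky, M. L. (2015). Ruled nodal surfaces of Laplace eigenfunctions and injectivity sets for the spherical mean Radon transform in $\mathbb R^3$. arXiv:1504.01250.

[2] Agranovsky, M. L., & Quinto, E. T. (1996). Injectivity sets for the Radon transform over circles and complete systems of radial functions. *J. Funct. Anal.*, **139**, 383-414.

[3] Berti, D., Magnanini, R., & Marini, M. (2026). Time-invariant surfaces for sign-changing caloric functions. arXiv:2612.19913.

[4] Davey, C. E., Grayden, D. B., & Burkitt, A. N. (2018). General analytical solution to Linsker's application of Hebbian rules in neural networks. arXiv:1805.03749.

[5] Driscoll, T. A., & Fornberg, B. (2002). Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, **43**, 413-422.

[6] Feng, J., Pan, H., & Roychowdhury, V. P. (1995). Linsker-type Hebbian learning: A qualitative analysis on the parameter space. Purdue University Technical Report TR-EE 95-12.

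[7] Hobson, E. W. (1931). *The Theory of Spherical and Ellipsoidal Harmonics.* Cambridge University Press.

[8] Johnson, N. L., Kotz, S., & Balakrishnan, N. (1995). *Continuous Univariate Distributions*, Vol. 2, 2nd ed., Chapter 29. Wiley.

[9] Kawakami, T., & Sakaguchi, S. (2014). When does the heat equation have a solution with a sequence of similar level sets? arXiv:1403.6203.

[10] Lin, V. Ya., & Pinkus, A. (1993). Fundamentality of ridge functions. *J. Approx. Theory*, **75**, 295-311.

[11] Linsker, R. (1986). From basic network principles to neural architecture (series). *Proc. Natl. Acad. Sci. USA*, **83**, 7508-7512, 8390-8394, 8779-8783.

[12] MacKay, D. J. C., & Miller, K. D. (1990). Analysis of Linsker's application of Hebbian rules to linear networks. *Network*, **1**, 257-297.

[13] Magnanini, R., Prajapat, J., & Sakaguchi, S. (2006). Stationary isothermic surfaces and uniformly dense domains. *Trans. Amer. Math. Soc.*, **358**, 4821-4841.

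## Appendix A: Proof Of Lemma 3

Put $y=R^2$ and $\ell=|a|^2$. Let $F_n(y,\ell)$ and $p_n=\partial_yF_n$ be the distribution function and density of the noncentral $\chi^2$ law with $n$ degrees of freedom and noncentrality $\ell$. We use the standard formulas [8]

$$\partial_\ell F_n=-p_{n+2}=\tfrac12(F_{n+2}-F_n),\qquad yp_2=2p_4+\ell p_6,\tag{10}$$

$$p_{2n+2}=A\,(y/\ell)^{n/2}I_n(z),\qquad A=\tfrac12e^{-(y+\ell)/2},\quad z=\sqrt{y\ell},\tag{11}$$

where $I_n$ is the modified Bessel function.

For $D=D_{a,R}$ we have $c=2F_2-1$. Also $\int xD\,d\mu=-2\nabla_aF_2=2a(F_2-F_4)$. Together with (10), this gives

$$\int(x-a)D\,d\mu=a(1-2F_4),\qquad\int|x-a|^2D\,d\mu=2(2F_4-1)+\ell(2F_6-1).\tag{12}$$

The level of a balanced disc is $\Theta=cy+\int|x-a|^2D\,d\mu$.

**(a)** For $a=0$ and $s=y/2$, we have $c=1-2e^{-s}$ and $F_4=1-(1+s)e^{-s}$. The level $cy+2(2F_4-1)$ increases strictly with $y$ while $c>0$. The equation $F_4=\frac12$ means $s=s_*$, and there $c=c_*$ and $\Theta=\Theta_*$.

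**(b)** By (12), for $a\ne0$ the centroid condition is $F_4=\frac12$. It has a unique solution $y(\ell)$, which is smooth in $\ell$. On this curve, (10) and (12) give
$$c=4p_4>0,\qquad\Theta=4(yp_4-\ell p_6).$$
As $\ell\to0$, these tend to $c_*$ and $\Theta_*$. As $\ell\to\infty$ we have $c\to0$, because $c|a|=|\int xD\,d\mu|$ is bounded.

Let a dot denote $d/d\ell$ along the curve. Differentiating (10) in $y$ gives $\partial_\ell p_n=-\partial_yp_{n+2}=\frac12(p_{n+2}-p_n)$. Therefore
$$\dot y=\frac{p_6}{p_4},\qquad\dot p_4=\frac{p_2p_6-p_4^2}{2p_4},\qquad\dot p_6=\frac{p_4p_8-p_6^2}{2p_4}.$$
Put $\delta_n=I_n^2-I_{n-1}I_{n+1}$. By (11),
$$\dot c=-\frac{2A^2y}{\ell p_4}\,\delta_1,\qquad\dot\Theta=-\frac{2A^2y^2}{\ell p_4}\,(\delta_1-\delta_2).$$

The required signs are classical Turán-type inequalities, whose short proof we recall. The recurrence $2I_n'=I_{n-1}+I_{n+1}$ and Bessel's equation give
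$$\delta_n-\delta_{n+1}=2(I_nI_{n+1}'-I_{n+1}I_n')=\frac{2(2n+1)}{z}\int_0^zI_n(t)I_{n+1}(t)\,\frac{dt}{t}>0 .$$
Since $\delta_n\to0$ as $n\to\infty$, we get $\delta_1>\delta_2>0$. So $c$ and $\Theta$ both decrease strictly.

A disc of $\mu$-measure greater than $\frac12$ contains the origin, so $y>\ell$. Since $I_2<I_1$, we have $\ell p_6=\sqrt{y\ell}\,p_4I_2/I_1<yp_4$. Hence $\Theta>0$.

**(c)** Fix $c\in(0,c_*)$. Choose $R(a)$ so that $D_{a,R(a)}$ has average strength $c$, and put
$$\Phi(a)=\int|x-a|^2D_{a,R(a)}\,d\mu=cR(a)^2-\int\big|R(a)^2-|x-a|^2\big|\,d\mu .$$
The partial derivative of the right side with respect to $R^2$ vanishes. So (12) gives $\nabla\Phi(a)=-2a(1-2F_4)$. Near $a=0$ we have $F_4<\frac12$, because $c<c_*$. Thus $\Phi(a)<\Phi(0)$ for small $a\ne0$.

By (7), $\mathcal I(\omega)=2c\min_b\int|x-b|^2\omega\,d\mu$ whenever $c(\omega)=c>0$. Therefore
$$\mathcal I(D_{a,R(a)})\le2c\,\Phi(a)<2c\,\Phi(0)=\mathcal I(D_{0,R(0)}).\qquad\square$$
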